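# The bulk Wigner surmise is exact up to a random scale for Dyson index β ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the exact bulk spacing distribution of the β-ensembles with the Wigner surmise. For $0<\beta\le2$, which includes the GOE and GUE, we prove that the exact spacing is distributed as the spacing of a $2\times2$ matrix times an independent, bounded random factor. For every $\beta>2$, including the GSE, no such factorization exists. For $\beta\le2$ it follows that the two densities cross exactly twice, and that their distance is controlled by the error of the surmise at the origin. For $\beta\le 2$ the factorization, without the bound on the factor, also holds at every activity of a screened log-gas that combines level repulsion with an exponential tail. The proof maps the levels outside a gap to a ferromagnetic Ising model.

## I. Introduction

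The most common way to compare a spectrum with random matrix theory is through the distribution of the distance $s$ between neighboring levels, in units of its mean. For the Gaussian and circular ensembles with Dyson index $\beta>0$, the bulk levels converge at large dimension to the $\mathrm{Sine}_\beta$ process [1–3]. We write $P_\beta$ for its spacing distribution. For $\beta=1,2,4$ these are the Gaudin–Mehta laws of the orthogonal (GOE), unitary (GUE) and symplectic (GSE) ensembles [4,5].

In applications $P_\beta$ is nearly always replaced by the Wigner surmise [6], the spacing density of a $2\times2$ matrix,

$$W_\beta(s)=a_\beta s^\beta e^{-b_\beta s^2},\qquad b_\beta=\frac{\Gamma(\frac{\beta+2}2)^2}{\Gamma(\frac{\beta+1}2)^2},\qquad a_\beta=\frac{2b_\beta^{(\beta+1)/2}}{\Gamma(\frac{\beta+1}2)} .\tag{1.1}$$

Its accuracy is known from evaluating the exact laws [4,7] and, for general $\beta$, from simulation [8]. Forrester and Witte [9] wrote $P_1$ and $P_2$ in a form resembling (1.1), with Painlevé transcendents in place of the powers of $s$. Valkó and Virág [10] found the large-gap asymptotics for all $\beta$. These results do not say what a $2\times2$ matrix has to do with an infinite one.

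Our starting point is the work of Schierenberg, Bruckmann and Wettig [11]. They collected and derived surmises for the six transitions $H_\beta+\lambda H_{\beta'}$ among Poisson, GOE, GUE and GSE statistics, and found numerically that these fit large matrices well. Their six formulas look quite different, but they share a structure: each is the pure surmise $W_{\beta'}$ averaged over a random scale (Sec. II A). Such averages have also been used as a phenomenological ansatz [12]. This suggests asking whether the other levels of a large matrix likewise do nothing to a spacing except randomize its scale.

Our main result is that they do, up to a sharp threshold. Let $X_\beta$ have density $W_\beta$, and let $s$ have law $P_\beta$. Then

$$s\overset{d}{=}Z\,X_\beta\quad\text{for some }Z>0\text{ independent of }X_\beta\qquad\Longleftrightarrow\qquad\beta\le2 .\tag{1.2}$$

The factor $Z$ has mean one and is tightly constrained. For the GUE it never exceeds $(32/\pi^3)^{1/2}\approx1.016$. This accounts for the accuracy of the GOE and GUE surmises without evaluating the exact laws.

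The proof folds the spectrum about the middle of the gap and sums over the side on which each level lies. For $\beta=1,2$ such sums were evaluated by determinant identities in [13,14]. We instead use the expansion behind Griffiths' first inequality [15], which works for any $\beta$. The idea of fixing the modulus of a height function and treating its signs as Ising spins is known from random surfaces, see [16].

We also prove the factorization for a transition ensemble, a log-gas with screened interaction. Screening as a route to Poisson statistics goes back to Gaudin [17]. We do not prove it for the additive ensembles of [11] at large dimension.

Section II contains the sum over sides and its consequences at finite dimension. Section III treats infinite spectra, and Sec. IV summarizes. The appendices contain the evaluation of constants and the construction of the infinite screened gas.

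## II. Spacing distributions for finite matrices

### A. Preliminaries

A function $f$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem [18], this is equivalent to $f(x)=\int_{[0,\infty)}e^{-bx}\mu(db)$ for a unique positive measure $\mu$.

Sums, products, pointwise limits and positive integrals of CM functions are CM, provided the result is finite for all $x>0$. In particular, $e^{c+f}$ is CM for real $c$ and CM $f$. The basic example is $(x+y)^{-\gamma}$ with $y,\gamma\ge0$.

Angular brackets denote expectations. If $Z>0$ is independent of $X_\beta$, the density of $ZX_\beta$ is

$$a_\beta s^\beta\big\langle Z^{-\beta-1}e^{-b_\beta s^2/Z^2}\big\rangle .\tag{2.1}$$

We call this a *scale mixture* of $W_\beta$. Conversely, suppose that a probability density has the form

$$P(s)=s^\beta\int e^{-bs^2}\mu(db).\tag{2.2}$$

Then $\mu$ has no atom at zero, and $a_\beta^{-1}(b_\beta/b)^{(\beta+1)/2}\mu(db)$ is a probability measure. Under it, $Z=(b_\beta/b)^{1/2}$ gives back (2.1). Thus **$P$ is a scale mixture of $W_\beta$ if and only if $P(s)/s^\beta$ is CM in $s^2$.** The law of $Z$ is unique, and $a_\beta\langle Z^{-\beta-1}\rangle$ is the total mass of $\mu$.

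The six surmises of [11], taken in their self-dual versions when $\beta'=4$, have this form for every $\lambda>0$. In each of them the spacing is the length of the vector $(H_{11}-H_{22},\,2H_{12})\in\mathbb R^{\beta'+1}$. For a transition between Gaussian ensembles this vector is centered Gaussian, and polar coordinates give (2.2) with exponent $\beta'$. For a transition from Poisson, the exponential variable on the diagonal can be given a random sign without changing the law of the length. It is then a centered Gaussian with random variance, and the same argument applies.

### B. Sum over the two sides of a gap

Place two neighboring levels at $\pm\sqrt x$, and write the other $n$ levels as

$$\sigma_jr_j,\qquad \sigma_j=\pm1,\qquad r_j=\sqrt{y_j+x},\qquad 0<y_1<\dots<y_n .\tag{2.3}$$

The range of the $y_j$ does not depend on $x$. Neither does the interaction $(r_j^2-x)^\beta=y_j^\beta$ of a level with the two ends of the gap. The Jacobian and the remaining interactions give

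$$F_q(x;y)=\sum_{\sigma:\ |\sigma_1+\dots+\sigma_n|=q}\ \prod_j\frac1{r_j}\prod_{i<j}|\sigma_ir_i-\sigma_jr_j|^\beta,\qquad F=\sum_{q\ge0}F_q .\tag{2.4}$$

**Proposition 1.** *Let $0<\beta\le2$. For all $n$, $q$ and $y$, the function $F_q(\,\cdot\,;y)$ is CM. For $q=0$ this remains true if each term is multiplied by $\exp[\gamma(\sum_j\sigma_jr_j)^2]$ with $\gamma\ge0$.*

*Proof.* The case $n=0$ is trivial, so let $n\ge1$.

*Step 1: a quadratic form.* Checking equal and opposite signs separately gives

$$|\sigma_ir_i-\sigma_jr_j|=|y_i-y_j|^{(1+\sigma_i\sigma_j)/2}\,(r_i+r_j)^{-\sigma_i\sigma_j}.$$

Define symmetric matrices by

$$A_{ij}=\tfrac12\log|y_i-y_j|\quad(i\ne j),\qquad A_{ii}=-T,\qquad B_{ij}=-\log(r_i+r_j),$$

where the constant $T$ is chosen below. The term of (2.4) belonging to $\sigma$ equals

$$C\prod_jr_j^{\beta/2-1}\,\exp\Big[\frac\beta2\sum_{i,j}\sigma_i\sigma_j(A_{ij}+B_{ij})\Big],\tag{2.5}$$

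with $C>0$ independent of $x$ and $\sigma$. The factors $r_j^{\beta/2}$ compensate the diagonal of $B$. The product in front is CM because $\beta\le2$. This is the only use of that assumption.

*Step 2: heights.* Put $h_j=\sigma_1+\dots+\sigma_j$. For any matrix $M$, summation by parts gives

$$\sum_{i,j}\sigma_i\sigma_jM_{ij}=\sum_{j,k}h_jh_k\hat M_{jk},\qquad \hat M_{jk}=M_{jk}-M_{j+1,k}-M_{j,k+1}+M_{j+1,k+1},$$

where entries with an index $n+1$ are zero.

The off-diagonal entries of $\hat A$ can be made nonnegative. For $j+1<k<n$,

$$\hat A_{jk}=\frac12\int_{y_j}^{y_{j+1}}\!\int_{y_k}^{y_{k+1}}\frac{dv\,du}{(u-v)^2}>0 .$$

For $j+1<k=n$ we have $\hat A_{jn}=\frac12\log\frac{y_n-y_j}{y_n-y_{j+1}}>0$. Finally, $\hat A_{j,j+1}$ equals $T$ plus terms that do not contain $T$. We fix $T$ so large that these entries are positive too.

For $\hat B$, put $d_j=1/r_j-1/r_{j+1}$ for $j<n$, and $d_n=1/r_n$. Each $d_j$ is CM, since $d_j=\frac12\int_{y_j}^{y_{j+1}}(u+x)^{-3/2}du$ with $y_{n+1}=\infty$. From $\partial_xB_{ij}=-1/(2r_ir_j)$ we get $\partial_x\hat B_{jk}=-d_jd_k/2$. Unless $j=k=n$, the entry $\hat B_{jk}$ is the logarithm of a ratio that tends to one as $x\to\infty$. Hence

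$$\hat B_{jk}(x)=\frac12\int_x^\infty d_j(\xi)\,d_k(\xi)\,d\xi\quad\text{is CM for }(j,k)\ne(n,n).\tag{2.6}$$

The remaining entry is $\hat B_{nn}=-\log(2r_n)$.

*Step 3: Ising spins.* Group the terms of (2.4) according to the sequence $(|h_1|,\dots,|h_n|)$. It suffices to show that each group has a CM sum.

Call a maximal run of consecutive indices with $h_j\ne0$ an excursion. Since $h$ moves by $\pm1$, its sign is constant on each excursion. Conversely, every choice of one sign $\epsilon_e$ per excursion gives exactly one member of the group.

The diagonal terms of the quadratic form are the same for all members. They contribute $(2r_n)^{-\beta q^2/2}$, positive constants, and exponentials of the CM functions $\frac\beta2h_j^2\hat B_{jj}$ with $j<n$. All these factors are CM. What is left is

$$\sum_\epsilon\prod_{j<k}\exp\big[J_{jk}(x)\,\epsilon_{e(j)}\epsilon_{e(k)}\big],\qquad J_{jk}=\beta|h_j||h_k|(\hat A_{jk}+\hat B_{jk}).\tag{2.7}$$

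Here $e(j)$ is the excursion containing $j$, and indices with $h_j=0$ are omitted. By Step 2 every $J_{jk}$ is CM.

Expand the exponentials in (2.7). The sum over $\epsilon$ of any monomial in the spins is zero or positive. Thus (2.7) is a convergent power series in the $J_{jk}$ with nonnegative coefficients, so it is CM.

*Step 4: the extra factor.* If $q=0$, then $\sum_j\sigma_jr_j=-\sum_{j<n}h_j\delta_j$, where

$$\delta_j=r_{j+1}-r_j=\frac12\int_{y_j}^{y_{j+1}}(u+x)^{-1/2}du$$

is CM. The extra factor adds $\gamma\sum_{j,k<n}h_jh_k\delta_j\delta_k$ to the exponent. These coefficients are CM, so Step 3 applies unchanged. ∎

### C. Gaussian ensembles

Let $\lambda_1<\dots<\lambda_N$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{-\sum_j\lambda_j^2/2}$. For even $N$, let $S_N=\lambda_{N/2+1}-\lambda_{N/2}$ be the central spacing.

**Theorem 2.** *For $0<\beta\le2$ and even $N$, we have $S_N\overset d=Z\,S_2$, where $Z$ is independent of $S_2$ and $0<Z\le\sqrt{2/N}$.*

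*Proof.* Write the central levels as $c\pm\sqrt x$, so that $S_N=2\sqrt x$. Write the others as $c+\sigma_jr_j$, with $\sum_j\sigma_j=0$. Then

$$\sum_j\lambda_j^2=Nc^2+2c\sum_j\sigma_jr_j+\sum_jy_j+Nx .$$

The integral over $c$ produces the extra factor of Proposition 1 with $\gamma=1/(2N)$. We integrate the resulting sum against $\prod_jy_j^\beta e^{-y_j/2}dy_j$. This shows that $S_N$ has density $S^\beta e^{-NS^2/8}G(S^2/4)$ with $G$ CM. The density of $S_2$ is proportional to $S^\beta e^{-S^2/4}$, and the claim follows as in Sec. II A. ∎

For $N=4$ and $\beta=2$, this covers the intermediate GUE spacing that was found in [11] to be almost indistinguishable from the surmise.

### D. Circular ensembles

Now let $N\ge2$ angles have joint density proportional to $\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta$. Let $P_{\beta,N}(s)$, $0<s<N$, be the density of $s=N\theta/(2\pi)$, where $\theta$ is a uniformly chosen gap.

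**Theorem 3.** *For $0<\beta\le2$ there is a probability measure $\nu_N$ on $[0,\infty)$ such that*

$$P_{\beta,N}(s)=c_{\beta,N}\,\hat s^{\,\beta}\Big(\cos\frac{\pi s}{2N}\Big)^{2K}\int e^{-b\hat s^2}\nu_N(db),\tag{2.8}$$

*where $\hat s=\frac{2N}\pi\sin\frac{\pi s}{2N}$ and $K=\frac{\beta N(N-1)}4+\frac{N-2}2$. As $N\to\infty$,*

$$c_{\beta,N}\to c_\beta=\frac{(\pi\beta)^\beta\,\Gamma(1+\beta/2)^3}{\Gamma(1+\beta)\,\Gamma(1+3\beta/2)} .\tag{2.9}$$

*Proof.* By rotation invariance we place the ends of the gap at $\pm\theta/2$. Put $x=\sin^2(\theta/4)$ and parametrize the other $N-2$ angles by

$$\tan\frac{\theta_j}2=\frac{\sigma_jr_j}{\sqrt{1-x}} .$$

They lie outside the gap exactly when $y_j>0$, and the two ends correspond to $y=0$. Since $1+\tan^2(\theta_j/2)=(1+y_j)/(1-x)$, we find

$$|e^{i\theta_i}-e^{i\theta_j}|=\frac{2\sqrt{1-x}\;|\sigma_ir_i-\sigma_jr_j|}{\sqrt{(1+y_i)(1+y_j)}},\qquad |d\theta_j|=\frac{\sqrt{1-x}\;dy_j}{r_j(1+y_j)} .$$

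The density of the gap is therefore a constant times $x^{\beta/2}(1-x)^KG_N(x)$, where

$$G_N(x)=\int F(x;y)\prod_j\frac{y_j^\beta\,dy_j}{(1+y_j)^{1+\beta(N-1)/2}} .$$

This integral is finite at $x=0$, where it is the integral of a bounded function of the angles. By Proposition 1, $G_N$ is CM, and $G_N(0+)=G_N(0)$ by monotone convergence. Thus $G_N(x)/G_N(0)$ is the Laplace transform of a probability measure. Since $\hat s^2=(2N/\pi)^2x$, this gives (2.8). The constant is computed in App. A. ∎

## III. Application to infinite spectra

### A. Pure ensembles

We normalize $\mathrm{Sine}_\beta$ to unit density and use two published results, both valid for all $\beta>0$.

First, the points $N\theta_j/(2\pi)$ of the circular ensemble converge in law to the stationary process $\mathrm{Sine}_\beta$ [2,3].

Second, the probability $E_\beta(s)$ that an interval of length $s$ contains no point satisfies [10, Theorem 1]

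$$\log E_\beta(s)=-b_\beta^*s^2+\frac{(\beta-2)\pi}4\,s+O(\log s),\qquad b_\beta^*=\frac{\beta\pi^2}{16},\tag{3.1}$$

as $s\to\infty$.

The gap probability and the spacing law are related by the Palm formula

$$E_\beta(s)=\int(t-s)_+\,P_\beta(dt).\tag{3.2}$$

**Theorem 4.** *Let $\beta>0$. The spacing law $P_\beta$ is a scale mixture of $W_\beta$ if and only if $\beta\le2$. In that case the factor $Z$ is not constant, and*

$$\langle Z\rangle=1,\qquad \operatorname{ess\,sup}Z=z_\beta:=\sqrt{b_\beta/b_\beta^*},\qquad \langle Z^{-\beta-1}\rangle\le c_\beta/a_\beta .\tag{3.3}$$

*Proof.* Suppose first that $\beta\le2$. The gap probabilities of the circular ensembles converge to $E_\beta$. They are convex and obey (3.2) with $P_{\beta,N}$ in place of $P_\beta$. Their derivatives therefore converge wherever $E_\beta$ is differentiable. These derivatives are minus the tail probabilities of the spacing, so $P_{\beta,N}\to P_\beta$ weakly.

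Choose a subsequence along which $\nu_N$ converges vaguely on $[0,\infty)$ to a measure $\nu$, of mass at most one. For fixed $s>0$ we have $\hat s\to s$ and $(\cos\frac{\pi s}{2N})^{2K}\to e^{-b_\beta^*s^2}$. Moreover $P_{\beta,N}(s)\le c_{\beta,N}s^\beta$. Dominated convergence on bounded intervals shows that $P_\beta$ has the density

$$P_\beta(s)=c_\beta\,s^\beta e^{-b_\beta^*s^2}\int e^{-bs^2}\nu(db).\tag{3.4}$$

This has the form (2.2) with total mass at most $c_\beta$. Hence $P_\beta$ is a scale mixture, and the last relation in (3.3) holds. The first holds because $P_\beta$ and $W_\beta$ both have mean one.

Now let $\beta>0$ be arbitrary, and suppose that $P_\beta$ is a scale mixture. By (3.2), $E_\beta(s)=\langle(ZX_\beta-s)_+\rangle$. For a constant $z>0$, the quantity $\langle(zX_\beta-s)_+\rangle$ increases with $z$, and

$$\log\langle(zX_\beta-s)_+\rangle=-b_\beta s^2/z^2+O(\log s).\tag{3.5}$$

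If $Z$ exceeded some $z>z_\beta$ with positive probability, (3.5) would give a lower bound on $E_\beta$ contradicting the leading term of (3.1). If $Z\le z<z_\beta$ almost surely, it would give a contradictory upper bound. Hence $\operatorname{ess\,sup}Z=z_\beta$, and

$$\log E_\beta(s)\le-b_\beta^*s^2+O(\log s).$$

For $\beta>2$ this contradicts the positive linear term in (3.1).

Finally, for $\beta<2$ a constant $Z$ is excluded because (3.5) has no linear term. For $\beta=2$ it is excluded because $z_2=(32/\pi^3)^{1/2}>1=\langle Z\rangle$. ∎

The Poisson law fits in as the case $\beta=0$, since $e^{-\sqrt x}$ is CM.

### B. Accuracy of the surmise

Define

$$\varepsilon_\beta=\frac{c_\beta}{a_\beta}-1,\qquad \kappa_\beta=\frac12\int_0^\infty\big|(s^2W_\beta)''\big|\,ds .$$

For the classical ensembles, $\varepsilon_1=\pi/3-1$ and $\varepsilon_2=\pi^4/96-1$. These are the familiar relative errors of the surmise as $s\to0$ [5]. Theorem 4 turns this local information into a global bound.

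**Corollary 5.** *Let $0<\beta\le2$.*

*(a) $P_\beta(s)\le c_\beta s^\beta e^{-\beta\pi^2s^2/16}$ for all $s>0$.*

*(b) $P_\beta-W_\beta$ has exactly two zeros on $(0,\infty)$, and its signs are $+,-,+$.*

*(c) $\int\varphi P_\beta\ge\int\varphi W_\beta$ for every convex function $\varphi$. In particular, the surmise never overestimates the variance.*

*(d) The total variation distance satisfies*

$$\frac12\int_0^\infty|P_\beta-W_\beta|\,ds\le\frac{\kappa_\beta\,z_\beta^{\beta+1}}{(\beta+1)(\beta+2)}\,\varepsilon_\beta .\tag{3.6}$$

*The right side is below $0.022$ for the GOE and below $0.004$ for the GUE.*

*Proof.* Part (a) follows from (3.4).

By (2.1),

$$\frac{P_\beta(s)}{W_\beta(s)}=\big\langle Z^{-\beta-1}e^{b_\beta(1-Z^{-2})s^2}\big\rangle .$$

This is strictly convex in $s^2$, so it equals one at most twice. The difference $P_\beta-W_\beta$ has integral zero, so it changes sign. If it did so only at $s_0$, then $\int(s-s_0)(P_\beta-W_\beta)\,ds$ would be nonzero, although the means agree. There are thus two sign changes, and convexity fixes their order. This proves (b).

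Part (c) is Jensen's inequality for the average over $Z$ at fixed $X_\beta$.

For (d), put $m=\beta+1$ and $\psi(z)=z^{-m}-1+m(z-1)$. By (3.3), $\langle\psi(Z)\rangle\le\varepsilon_\beta$.

Let $f_z(s)=z^{-1}W_\beta(s/z)$ and $g=(s^2W_\beta)''$. Then $\partial_z^2f_z(s)=z^{-3}g(s/z)$, which has $L^1$ norm $2\kappa_\beta z^{-2}$. For $z\le z_\beta$ we have $z^{-2}\le z_\beta^m\psi''(z)/[m(m+1)]$. Since $\psi(1)=\psi'(1)=0$ and $z_\beta>1$, Taylor's formula gives

$$\big\|f_z-f_1-(z-1)\,\partial_zf_z|_{z=1}\big\|_1\le\frac{2\kappa_\beta z_\beta^m}{m(m+1)}\,\psi(z),\qquad 0<z\le z_\beta .$$

Set $z=Z$ and average. The linear term drops out because $\langle Z\rangle=1$, and (3.6) follows. The two numbers are evaluated in App. B. ∎

### C. A transition to Poisson statistics

We now screen the interaction of the levels. Consider the gas on $[-L,L]$ with activity $\zeta>0$ and partition function

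$$\Xi_L=\sum_{n\ge0}\frac{\zeta^n}{n!}\int_{[-L,L]^n}\prod_{i<j}w(u_i-u_j)\,du,\qquad w(u)=|\tanh u|^\beta .\tag{3.7}$$

The pair potential is logarithmic below the screening length, which is our unit, and decays exponentially above it. As $L\to\infty$ the gas converges to a stationary point process (App. C). Let $\rho$ be its density and $P_{\beta,\zeta}(S)$ its spacing density before unfolding.

Since $w\le1$, the partition function is submultiplicative in the length of the interval. The pressure therefore exists and satisfies

$$p=\lim_{L\to\infty}\frac{\log\Xi_L}{2L}=\inf_{L>0}\frac{\log\Xi_L}{2L}.\tag{3.8}$$

The activity plays the role of a coupling parameter. This is explicit for $\beta=2$, where Cauchy's identity gives $\prod_{i<j}w(u_i-u_j)=\det[\operatorname{sech}(u_i-u_j)]$. The gas is then determinantal with Fourier symbol $[1+\cosh(\pi k/2)/(\pi\zeta)]^{-1}$. After unfolding, it passes from Poisson to GUE statistics as $\zeta$ goes from $0$ to $\infty$. The proof below does not use this.

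**Theorem 6.** *Let $0<\beta\le2$ and $\zeta>0$. There is a bounded, strictly positive CM function $G$ such that*

$$P_{\beta,\zeta}(S)=\frac{\tanh^\beta S}{\cosh^pS}\;G(\tanh^2S).\tag{3.9}$$

*In particular, $P_{\beta,\zeta}$ is a scale mixture of $W_\beta$.*

*Proof.* For $L>S/2$, let $D_L(S)/\Xi_L$ be the density for finding neighboring points at $\pm S/2$. Explicitly,

$$D_L(S)=\zeta^2w(S)\sum_{n\ge0}\frac{\zeta^n}{n!}\int_{S/2<|u_j|<L}\prod_jw(u_j-\tfrac S2)\,w(u_j+\tfrac S2)\prod_{i<j}w(u_i-u_j)\,du .$$

Put $D_L(S)=0$ for $L\le S/2$. We have $D_L/\Xi_L\le\zeta^2w(S)$, and $D_L/\Xi_L\to\rho P_{\beta,\zeta}(S)$ by App. C.

Set $x=\tanh^2S$ and substitute

$$\sinh2u_j=\sigma_jr_j\cosh S,\qquad\text{so that}\qquad\cosh2u_j=\sqrt{1+y_j}\,\cosh S .$$

The ends of the gap again correspond to $y=0$. The identity $\tanh(u-v)=(\sinh2u-\sinh2v)/(\cosh2u+\cosh2v)$ gives

$$|\tanh(u_i-u_j)|=\frac{|\sigma_ir_i-\sigma_jr_j|}{\sqrt{1+y_i}+\sqrt{1+y_j}},\qquad |du_j|=\frac{dy_j}{4r_j\sqrt{1+y_j}} .$$

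The integrand, summed over signs, is thus $F(x;y)$ times a positive function of $y$ alone. With $R=\cosh2L$, the condition $|u_j|<L$ reads $\sqrt{1+y_j}<R/\cosh S$. Hence

$$D_L(S)=\tanh^\beta S\;\Phi(x;R/\cosh S),$$

where $\Phi(\,\cdot\,;t)$ vanishes for $t\le1$ and is CM for $t>1$ by Proposition 1. Here and below, finiteness for $0<x<1$ implies finiteness for all $x>0$, by monotonicity.

To remove the dependence of the boundary on $S$, we average over $L$. For $p'>p$ put

$$I(p')=\int_1^\infty R^{-p'-1}\,\Xi_L\,dR .$$

This is finite by (3.8). It diverges as $p'\downarrow p$, because $\Xi_L\ge e^{2pL}\ge R^p$. The probability measures $R^{-p'-1}\Xi_L\,dR/I(p')$ therefore escape to infinity, and the averages of $D_L/\Xi_L$ against them tend to $\rho P_{\beta,\zeta}(S)$. Substituting $R=t\cosh S$, these averages equal

$$\frac{\tanh^\beta S}{\cosh^{p'}S}\,G_{p'}(x),\qquad G_{p'}(x)=\frac1{I(p')}\int_1^\infty t^{-p'-1}\Phi(x;t)\,dt .$$

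Each $G_{p'}$ is CM with $G_{p'}(0+)\le\zeta^2$. A vague limit point of their representing measures gives (3.9) with $G$ bounded and CM. Since $G$ is not identically zero, it is strictly positive.

It remains to check that $P_{\beta,\zeta}(S)/S^\beta$ is CM in $v=S^2$. With $\alpha_k=(k-\frac12)^2\pi^2$ and $\alpha_k'=k^2\pi^2$,

$$\cosh S=\prod_{k\ge1}\Big(1+\frac v{\alpha_k}\Big),\qquad\frac{\tanh S}S=\prod_{k\ge1}\frac{1+v/\alpha_k'}{1+v/\alpha_k}.$$

The first product shows that every negative power of $\cosh S$ is CM in $v$. The logarithm of the $k$th factor of the second product is a constant plus the CM function $\int_{\alpha_k}^{\alpha_k'}(v+u)^{-1}du$. Thus $(\tanh S/S)^\beta$ is CM. Finally, $e^{-b\tanh^2S}=e^{-b}\exp(b\cosh^{-2}S)$ is CM for $b\ge0$, and hence so is $G(\tanh^2S)$. ∎

Equation (3.9) also gives both limiting behaviors,

$$P_{\beta,\zeta}(S)\sim G(0+)\,S^\beta\quad(S\to0),\qquad P_{\beta,\zeta}(S)\sim2^pG(1)\,e^{-pS}\quad(S\to\infty).$$

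At every activity, small spacings show the full level repulsion and large ones are Poisson-like. The same pattern was found for the $2\times2$ transitions from Poisson in [11].

## IV. Summary

For $0<\beta\le2$, the exact bulk spacing is a Wigner-surmise spacing multiplied by an independent factor $Z$. For $\beta>2$ it is not. In the first range the constraints (3.3) bound the error of the surmise through its error at the origin, and the mixture fixes the sign pattern of that error. In the same range of $\beta$, the factorization holds for the central spacing of every Gaussian ensemble of even dimension and for the screened gas (3.7) at every activity.

Two questions remain open. The surmise is also accurate for the GSE, and Theorem 4 shows that this must have a different explanation. We also do not know whether the additive transitions Poisson–GOE, Poisson–GUE and GOE–GUE remain scale mixtures at large dimension. Their joint densities are not of the pair-product form needed for Proposition 1.

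## Appendix A: Small-$s$ constant of the circular ensemble

The Morris integral [19, Ch. 4] states, for $a\ge0$, that

$$\int\prod_{j=1}^n\frac{d\theta_j}{2\pi}|1-e^{i\theta_j}|^{2a}\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta=\prod_{j=0}^{n-1}\frac{\Gamma(1+2a+\frac{j\beta}2)\,\Gamma(1+\frac{(j+1)\beta}2)}{\Gamma(1+a+\frac{j\beta}2)^2\,\Gamma(1+\frac\beta2)} .$$

Call this $M_n(a)$, and put $g_j=\Gamma(1+j\beta/2)$. The products telescope to

$$M_N(0)=\frac{g_N}{g_1^N},\qquad M_{N-2}(\beta)=\frac{g_N\,g_{N+1}}{g_{N-1}\,g_2\,g_3\,g_1^{N-3}} .$$

As $\theta\to0$ the two ends of the gap merge, and the density of $\theta$ is asymptotic to $\frac{N-1}{2\pi}\theta^\beta M_{N-2}(\beta)/M_N(0)$. With $\theta=2\pi s/N$ we obtain

$$c_{\beta,N}=\frac{N-1}N\Big(\frac{2\pi}N\Big)^\beta\frac{g_{N+1}}{g_{N-1}}\,\frac{g_1^3}{g_2\,g_3}.$$

Since $g_{N+1}/g_{N-1}\sim(N\beta/2)^\beta$, this proves (2.9). In particular, $c_1=\pi^2/6$ and $c_2=\pi^2/3$.

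## Appendix B: Constants in the error bound

With $m=\beta+1$ and $v=b_\beta s^2$,

$$(s^2W_\beta)'=\frac{2(m+1-2v)\,v^{m/2}e^{-v}}{\Gamma(m/2)} .$$

This function vanishes at $0$ and $\infty$. It has one maximum and one minimum, at the roots of $(m+1-2v)(m-2v)=4v$. Hence $\kappa_\beta$ is the difference of these two extreme values.

| $\beta$ | roots | $\kappa_\beta$ | $z_\beta^{\beta+1}$ | $\varepsilon_\beta$ | right side of (3.6) |
|---|---|---|---|---|---|
| 1 | $\frac12,\ 3$ | $<2.11$ | $4/\pi<1.274$ | $<0.0472$ | $<0.022$ |
| 2 | $\frac{9\pm\sqrt{33}}4$ | $<3.10$ | $(32/\pi^3)^{3/2}<1.049$ | $<0.0147$ | $<0.004$ |

## Appendix C: Infinite-volume limit of the screened gas

We use the standard theory of Gibbs point processes [20,21]. The potential $V=-\log w$ is nonnegative, and $\int(1+|u|)V(u)\,du<\infty$.

Because $V\ge0$, the $k$-point correlation functions are at most $\zeta^k$, in any volume and with any boundary condition. The measures (3.7) therefore have limit points in the sense of convergence on bounded local observables. By the same bound, this convergence extends to products $\prod_jf(u_j)$ with $0\le f\le1$ and $\int(1-f)<\infty$. The Georgii–Nguyen–Zessin equation [21] thus passes to the limit, so every limit point is a Gibbs measure.

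Uniqueness follows from the boundary-energy argument of [22]. Let $\mathcal G$ and $\mathcal G'$ be Gibbs measures. For a configuration $\xi$ outside $[-L,L]$, let $\pi_\xi$ be the conditional law inside, and let $U_\xi\ge0$ be the interaction energy of the inside points with $\xi$. The relative entropies satisfy

$$H(\pi_\xi|\pi_\eta)+H(\pi_\eta|\pi_\xi)=\pi_\xi(U_\eta-U_\xi)+\pi_\eta(U_\xi-U_\eta)\le\pi_\xi(U_\eta)+\pi_\eta(U_\xi).$$

Average over independent $\xi$ and $\eta$ drawn from $\mathcal G$ and $\mathcal G'$. The right side is then at most $4\zeta^2\int_0^\infty uV(u)\,du$, uniformly in $L$. By joint convexity, the same bound holds for the relative entropy of the restrictions of $\mathcal G$ and $\mathcal G'$ to $[-L,L]$. Hence $\mathcal G\ll\mathcal G'$.

Every Gibbs measure is a mixture of extremal ones, and distinct extremal ones are mutually singular. There is thus only one Gibbs measure. It is stationary, and the measures (3.7) converge to it.

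Applying the Georgii–Nguyen–Zessin equation twice gives

$$\rho P_{\beta,\zeta}(S)=\zeta^2w(S)\Big\langle\prod_jf(u_j)\Big\rangle,\qquad f(u)=\mathbf 1_{|u|>S/2}\;w(u-\tfrac S2)\,w(u+\tfrac S2).$$

For $L>S/2$, the same expression in the finite gas is $D_L(S)/\Xi_L$. Since $1-f$ is integrable, $D_L(S)/\Xi_L\to\rho P_{\beta,\zeta}(S)$.
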